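\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Optimal Parameter-free Regret when the Heavy Tails are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Cutkosky proved a high-probability regret bound for unconstrained online convex optimization with heavy-tailed subgradients. Their algorithm must be told the Lipschitz constant $G$, the noise level $\sigma$ and the moment order $p$. We remove all three inputs and determine what this costs. The user chooses an at least linearly growing function $\Psi$ that specifies the acceptable regret at the origin for each value of the unknown scale $Z\approx G\sqrt T+\sigma T^{1/p}$. With high probability, our algorithm has regret at most $\Psi(Z)+\Phi(C\|\bu\|)$ against all $\bu$, for an explicit transform $\Phi$ of $\Psi$. For every such $\Psi$ we prove a lower bound that matches up to constants when the failure probability is polynomially small and $\|\bu\|$ is not extremely large. One choice of $\Psi$ recovers the earlier theorem with smaller logarithmic factors. We also allow noise that grows with the iterate, and give a horizon-free algorithm.
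\end{abstract}

\section{Introduction}
In online convex optimization, a learner commits to points $\bw_1,\dots,\bw_T$ one at a time and is charged a convex loss $\ell_t(\bw_t)$ for each. Its \emph{regret} against a comparator $\bu$ is
\[
R_T(\bu)=\sum_{t=1}^T\ell_t(\bw_t)-\ell_t(\bu).
\]
We study the case in which the domain is unbounded and the learner sees only an unbiased estimate $\bg_t$ of a subgradient. The mean of $\bg_t$ has norm at most $G$, and its $p$-th central moment is at most $\sigma^p$ for some $p\in(1,2]$. Jun and Orabona \cite{JO} gave in-expectation bounds for sub-exponential noise. Zhang and Cutkosky \cite{ZC} then showed that, with probability $1-\delta$, one can achieve
\begin{equation}\label{eq:zc}
R_T(\bu)\le\tilde O\Big[\epsilon\log\frac1\delta+\|\bu\|(G+\sigma)T^{1/p}\log\frac T\delta\,\log\frac{\|\bu\|T}{\epsilon}\Big]\qquad\text{for all }\bu.
\end{equation}
Their clipping threshold and regularizers are computed from $G$, $\sigma$ and $p$. They left adaptation to these quantities as an open problem.

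Later work has removed such knowledge in neighboring settings. On bounded domains and in expectation, none of the three is needed, for static regret \cite{Liu} or dynamic regret \cite{Agg}. On unbounded domains with exact gradients, Cutkosky and Mhammedi \cite{CM} handle unknown $G$ at the cost of an additive penalty such as $G^2+\|\bu\|^2$. A similar penalty handles a known amount of corruption \cite{ZC25}. The recent high-probability comparator-adaptive bound of \cite{LGW} assumes sub-exponential noise. On the negative side, the tuned rate is unattainable when both the noise level and $\|\bu\|$ are unknown \cite{AK,CH,KJ}. So \eqref{eq:zc} cannot hold verbatim, and the problem is to find the best guarantee that can.

We solve this problem. Let $k\approx\log(T/\delta)$, and let $Z\approx G\sqrt{Tk}+\sigma T^{1/p}k^{1-1/p}$ be the unknown scale of the feedback. The user supplies a \emph{budget} $\Psi$ with $\Psi(0)=\epsilon$. Let $z_i$ be the largest scale whose budget is at most $2^i\epsilon$. Knowing only $T$ and $\delta$, our algorithm guarantees with probability $1-\delta$ that
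\begin{equation}\label{eq:intro}
R_T(\bu)\le\Psi(Z)+\Phi_q(C\|\bu\|),\qquad
\Phi_q(r)=\sup_{i\ge0}\Big(r\,\|(z_0,\dots,z_i)\|_q-2^i\epsilon\Big)_+,
\end{equation}
with $q=2$. If $p$ is known we may take $q=p/(p-1)$. If $T$ is unknown, the exponent becomes $q=1$. We prove a corresponding lower bound in each case.

For example, suppose that $p$ is known and $\gamma>0$ is an arbitrary guess for $G+\sigma$. One budget gives
\begin{equation}\label{eq:guess}
R_T(\bu)\le\epsilon\,e^{((G+\sigma)/\gamma)^p}+O_p\Big[\|\bu\|\gamma T^{1/p}k^{1-1/p}\log\Big(2+\frac{\|\bu\|\gamma Tk}{\epsilon}\Big)\Big].
\end{equation}
A correct guess gives \eqref{eq:zc}. An underestimate changes only an additive term that is independent of $T$, $\delta$ and $\bu$. Other budgets give $O(1+Z^2+\|\bu\|^2)$ or $\tilde O(1+Z)+e^{O(\|\bu\|)}$ with all three parameters unknown.

\textbf{Motivation:} A heavy-tailed moment can be dominated by outcomes that never occur during the run. An upper bound on $\sigma$ therefore cannot be checked from data, even afterwards. A budget assumes nothing about the data, and it makes the consequence of every possible noise level explicit in advance.

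\textbf{Contribution and Organization:} Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:chal} describes the obstacles. Section~\ref{sec:main} gives the algorithm behind \eqref{eq:intro}, which also covers non-Lipschitz losses and iterate-dependent noise. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:any} removes knowledge of $T$. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The domain is a separable real Hilbert space. In round $t$ the learner plays $\bw_t$. The adversary then picks a convex $\ell_t$ and a distribution, from which $\bg_t$ is drawn. We write $\E_t$ for expectation conditional on everything that precedes this draw, and require $\bmu_t:=\E_t\bg_t\in\partial\ell_t(\bw_t)$. A \emph{$(G,\sigma,p)$-environment} is one in which $\|\bmu_t\|\le G$ and $\E_t\|\bg_t-\bmu_t\|^p\le\sigma^p$ always hold. We write $\clip_\tau$ for projection onto the ball of radius $\tau$. The letter $C$ denotes constants that depend only on their subscripts.

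\begin{Definition}
A \emph{budget} with parameters $\epsilon,z_0>0$ is a left-continuous function $\Psi:[0,\infty)\to(0,\infty]$ such that $\Psi=\epsilon$ on $[0,z_0]$ and $\Psi(z)/z$ is nondecreasing on $[z_0,\infty)$. We set $z_i=\max\{z:\Psi(z)\le2^i\epsilon\}$, and define $\Phi_q$ by \eqref{eq:intro} for $q\ge1$.
\end{Definition}

If $z_i<y\le z$, then $\Psi(z)/z\ge\Psi(y)/y>2^i\epsilon/y$. Letting $y\downarrow z_i$ gives the first of the following facts, and the second follows from it:
\begin{equation}\label{eq:budget}
z>z_i\ \Longrightarrow\ \Psi(z)\ge2^i\epsilon\,z/z_i,\qquad\qquad z_i\le z_{i+1}\le2z_i.
\end{equation}

Following \cite{CO}, we play $\bw_t=x_t\bv_t$ with $x_t\ge0$ and $\|\bv_t\|\le1$. The direction $\bv_t$ comes from projected gradient descent on the unit ball, run on clipped gradients $\hat\bg_t$ with step size $(2/\sum_{s\le t}\|\hat\bg_s\|^2)^{1/2}$. Its standard regret bound \cite{Ora} states that
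\begin{equation}\label{eq:dir}
\Big\|\sum_t\hat\bg_t\Big\|\le-\sum_t\ip{\hat\bg_t}{\bv_t}+\Big(8\sum_t\|\hat\bg_t\|^2\Big)^{1/2}.
\end{equation}

\section{Challenges}\label{sec:chal}
By convexity,
\begin{equation}\label{eq:split}
R_T(\bu)\le\underbrace{\sum_t\ip{\bmu_t}{\bw_t}}_{\textsc{Loss}}+\|\bu\|\underbrace{\Big\|\sum_t\bmu_t\Big\|}_{\textsc{Drift}}.
\end{equation}
The learner observes neither term. Its error in estimating \textsc{Loss} scales with the iterates, which may be exponentially large. In \cite{ZC} this error is cancelled by regularizers whose weights are set from $G$, $\sigma$ and $p$. If the weights are too small, the analysis leaves an exponentially large remainder.

Estimating $\sigma$ does not repair this. For $n$ consecutive rounds, an oracle can return $-a$ while its mean is $2a$. This happens with constant probability at a noise level of only about $an^{1-1/p}$. The data can thus reveal that a guess for $Z$ is too small, but can never confirm that it is large enough.

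We therefore let the guess grow with the learner's apparent winnings, whether or not any noise has been seen. Before risking $2^i\epsilon$, the learner prepares for scale $z_i$. If the true scale is larger, the budget already permits a loss of $2^i\epsilon$.

Two difficulties remain. Paying $z_i$ for each doubling would give the $\ell_1$ norm in \eqref{eq:intro}. To obtain the $\ell_q$ norm, we must use the fact that all the doublings share the same $T$ rounds. Also, while the guess is too small, we must keep the clipping bias linear in $Z$.

\section{Unknown Noise via Escalating Stakes}\label{sec:main}
Fix $q\ge2$; the default is $q=2$. Put $\bar p=q/(q-1)$, $\omega(x)=\min(x,x^{\bar p})$ and $k=\lceil\log(12T/\delta)\rceil$. We measure the feedback in round $t$ by
\[
Z_t=\inf\big\{z>0:\ \E_t\,\omega(k\|\bg_t\|/z)\le k/T\big\}.
\]
This scale is finite whenever $\bg_t$ has a mean, and it appears only in the analysis. We have $\omega(x+y)\le\omega(2x)+\omega(2y)$, and $\omega(x)\le x^p$ for $1\le p\le\bar p$. Hence every $(G,\sigma,p)$-environment with $p\le\bar p$ satisfies
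\begin{equation}\label{eq:Z}
Z_t\le4GT^{1/\bar p}k^{1-1/\bar p}+4\sigma T^{1/p}k^{1-1/p}.
\end{equation}

The algorithm moves upward through \emph{levels} $i=0,1,\dots$. Let $\zeta_i$ be the smallest element of $\{z_0,2z_0,4z_0,\dots\}$ that is at least $z_i$. With $M=2^{q+3}$, define
\begin{gather*}
A_i=\|(\zeta_0,\dots,\zeta_i)\|_q,\qquad \rho_i=(A_i/\zeta_i)^q,\\
\tau_i=\frac{A_i}{k\rho_i},\qquad\lambda_i=\frac{A_i}{T},\qquad s_i=\frac{2^i\epsilon}{36\rho_i},\qquad H_i=M(k\tau_i+\lambda_i).
\end{gather*}
At level $i$ the learner puts up a stake $s_i$ and tries to multiply it by $M$, in the spirit of the reward doubling of Streeter and McMahan \cite{SM}. It clips at $\tau_i$ and charges itself a fee $\lambda_ix_t$ in each round. The fee is the linear regularizer that \cite{ZC} uses against clipping bias. Here it pays for the variance as well.

Two tests detect that $\zeta_i$ is too small. One tracks the observed cost of clipping. The other counts large gradients, an idea used against outliers in \cite{vE,ZC25}.

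\begin{algorithm}[ht]
\caption{Escalating stakes}\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $\Psi$, horizon $T$, confidence $\delta\in(0,1)$, exponent $q\ge2$.
\State $i\gets0$, \ $W\gets s_0$, \ $U\gets0$.
\For{$t=1$ to $T$}
\State Set $i_t=i$ and $x_t=W/H_i$. Play $\bw_t=x_t\bv_t$ and receive $\bg_t$.
\State Send $\hat\bg_t=\clip_{\tau_i}(\bg_t)$ to the direction learner.
\State $W\gets W-x_t(\ip{\hat\bg_t}{\bv_t}+\lambda_i)$.
\State $U\gets U+e_t-2\lambda_i$, where $e_t=\|\hat\bg_t\|\min(\|\bg_t\|,\zeta_i/k)/\tau_i$.
\State Let $j\ge i$ be the smallest level such that
\Statex \qquad\qquad (win) $j>i$ if $W\ge Ms_i$;
\Statex \qquad\qquad (cost) $\zeta_j>\zeta_i$ if $U>\zeta_i$;
\Statex \qquad\qquad (count) at most $3k$ of $\|\bg_1\|,\dots,\|\bg_t\|$ exceed $\zeta_j/k$.
\State If there is no such level, halt: play $0$ from now on, with $i=\infty$.
\State If $j>i$, set $W\gets s_j$. If $\zeta_j>\zeta_i$, set $U\gets0$. Then set $i\gets j$.
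\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Let $\Psi$ be a budget and let $Z$ be a number with $\Psi(Z)<\infty$. Suppose that almost surely, in every round,
\begin{equation}\label{eq:hyp}
Z_t\le Z\qquad\text{or}\qquad\Psi(Z_t)\le Z_t\|\bw_t\|.
\end{equation}
Then with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
R_T(\bu)\le\Psi(Z)+\Phi_q(C_q\|\bu\|)\qquad\text{for all }\bu.
\]
In a $(G,\sigma,p)$-environment with $p\le\bar p$, one may take $Z$ to be the right side of \eqref{eq:Z}. For $q=2$ this covers every $p\in(1,2]$, with absolute constants.
\end{Theorem}

The proof, in Appendices~\ref{app:det} and~\ref{app:main}, shows that a single level $J$ controls both terms of \eqref{eq:split}: $\textsc{Drift}\le C_qA_J$ and $\textsc{Loss}\le\Psi(Z)-s_J$.

The following table evaluates four budgets. Here $\Lambda(r)=\log(2+rz_0/\epsilon)$.
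\begin{center}
\begin{tabular}{ll}
\toprule
$\Psi(z)$ for $z>z_0$ & Upper bound on $\Phi_q(r)$\\
\midrule
$\infty$ & $Crz_0\Lambda(r)^{1/q}$\\
$\epsilon\exp((z/z_0)^b-1)$, \ $b\ge1$ & $Crz_0\Lambda(r)^{1/q+1/b}$\\
$\epsilon(z/z_0)^b$, \ $b>1$ & $C_b\,\epsilon\,(rz_0/\epsilon)^{b/(b-1)}$\\
$z\log(ez/z_0)$, \ with $\epsilon=z_0$ & $z_0e^{4r}$\\
\bottomrule
\end{tabular}
\end{center}
The first row, with $z_0=Z$, is the setting of \cite{ZC}. Already for $q=2$ it gives
\[
R_T(\bu)\le\epsilon+C\|\bu\|(G+\sigma)T^{1/p}\sqrt{k\,\Lambda(\|\bu\|)},
\]
which sharpens \eqref{eq:zc}. The second row, with $b=\bar p=p$ and $z_0=4\gamma T^{1/p}k^{1-1/p}$, gives \eqref{eq:guess}.

The second alternative in \eqref{eq:hyp} lets both the gradients and the noise grow with the iterate.

\begin{Corollary}\label{cor:growth}
Let $q=2$. Each bound below holds for all $\bu$ with probability at least $1-\delta$.
\begin{enumerate}
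\item[(a)] Suppose $(\E_t\|\bg_t\|^p)^{1/p}\le\sigma(1+\|\bw_t\|)^m$, where $\sigma$, $p\in(1,2]$ and $m\ge0$ are unknown. Put $S=\sigma T^{1/p}k^{1-1/p}$. The last budget in the table, with $z_0=1$, gives
\[
R_T(\bu)\le C_m(1+S)\log^{m+1}(2+S)+e^{C\|\bu\|}.
\]
\item[(b)] Suppose $Z_t\le\max(z_0,L\|\bw_t\|)$ for known $z_0$ and $L$, and let $\epsilon\le z_0^2/L$. The budget equal to $\max(\epsilon z/z_0,z^2/L)$ for $z>z_0$ gives
\[
R_T(\bu)\le\epsilon+C\|\bu\|z_0\sqrt{\Lambda(\|\bu\|)}+CL\|\bu\|^2.
\]
\end{enumerate}
\end{Corollary}
Part (b) is a heavy-tailed counterpart of the bound of Jacobsen and Cutkosky \cite{JC} for exact gradients of linear growth.

\textbf{Complexity Analysis:} The count test needs only the $3k+1$ largest norms. In $\R^d$, Algorithm~\ref{alg:main} therefore uses $O(d+k)$ memory and $O(d+\log k)$ time per round, plus one evaluation of $z_i$ for each level passed.

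\section{Lower Bounds via Hidden Noise}\label{sec:lower}
We now show that an algorithm that respects the budget at the origin must pay $\Phi_q$, even when there happens to be no noise. Hiding the true mean in a rare event is the device of \cite{AK,CH,KJ}. We apply it once for every doubling of the learner's winnings. Dividing the horizon optimally among the doublings produces the $\ell_q$ norm.

\begin{Theorem}\label{thm:lower}
Let $\Psi$ be a budget, $p\in(1,2]$, $q=p/(p-1)$ and $\kappa=\log(1/\delta)\ge1$. Let $I\ge0$ be an integer with $I+1\le T/(4\kappa)$. Put $A=\|(z_0,\dots,z_I)\|_q$ and $G=A/(8T)$. Suppose that a possibly randomized algorithm on $\R$ satisfies
\[
\Prob\big[R_T(0)>\Psi\big((G+\sigma)T^{1/p}\kappa^{1-1/p}\big)\big]\le\delta
\]
in every $(G,\sigma,p)$-environment, for every $\sigma$. Then there is a fixed sequence of $G$-Lipschitz linear losses with exact gradients on which
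\[
R_T(u)\ge uA/32-2^{I+1}\epsilon\qquad\text{for all }u\ge0.
\]
This holds with probability at least $1-(I+1)\sqrt\delta$, and surely if the algorithm is deterministic.
\end{Theorem}

If $\Phi_q(u/64)$ is positive and attained at such an $I$, the lower bound equals $2\Phi_q(u/64)$. For the first three budgets in the table, the restriction on $I$ allows $uz_0/\epsilon$ up to $e^{\Omega(T/\kappa)}$.

For $\delta\le T^{-2}$ the probability is at least $3/4$ and $k=\Theta(\kappa)$. Theorems~\ref{thm:main} and~\ref{thm:lower} then agree up to constant rescalings of $Z$ and $\|\bu\|$, although the algorithm in the lower bound may know $G$ and $p$. Taking $p=2$ shows that $\Phi_2$ is the right penalty for an algorithm that covers all $p$. The theorem also shows that the exponent $p$ in the first term of \eqref{eq:guess} cannot be lowered without raising the power of the last logarithm.

\section{Horizon-free Extension}\label{sec:any}
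Without $T$ we cannot set the fee $\lambda_i$, so we drop it. We also replace the fixed betting fraction with the Squint mixture of Koolen and van Erven \cite{KvE}. As a result, $G$ enters the argument of $\Psi$ with no factor of $T$.

In this section $k=\lceil\log(5/\delta)\rceil$, $s_i=2^i\epsilon/10$ and $H_i=64z_i$. Let $\theta_t$ be the $(3k+1)$-th largest of $\|\bg_1\|,\dots,\|\bg_{t-1}\|$, or $0$ if there are too few.

\begin{algorithm}[ht]
\caption{Escalating stakes without a horizon}\label{alg:any}
\begin{algorithmic}[1]
\Require Budget $\Psi$, confidence $\delta\in(0,1)$.
\State $i\gets0$, \ $S\gets0$, \ $Q\gets0$.
\For{$t=1,2,\dots$}
\State Set $i_t=i$ and $x_t=\frac{2s_i}{H_i}\int_0^{1/2}\beta e^{\beta S-\beta^2Q}d\beta$. Play $\bw_t=x_t\bv_t$ and receive $\bg_t$.
\State Send $\hat\bg_t=\clip_{\theta_t}(\bg_t)$ to the direction learner. Set $c_t=-\ip{\hat\bg_t}{\bv_t}/H_i$.
\State $S\gets S+c_t$, \ $Q\gets Q+c_t^2$, \ $W\gets2s_i\int_0^{1/2}e^{\beta S-\beta^2Q}d\beta$.
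\State Let $j\ge i$ be the smallest level such that $z_j\ge\theta_{t+1}$, and $j>i$ if $W\ge8s_i$.
\State If there is none, halt. If $j>i$, set $S\gets0$, $Q\gets0$ and $i\gets j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:any}
Let $\Psi$ be a budget and $p\in(1,2]$.
\begin{enumerate}
\item[(a)] Fix $T$ and a $(G,\sigma,p)$-environment. Put $Z=2Gk+8\sigma T^{1/p}k^{1-1/p}$, $B_0=Z+(\sum_t\|\bmu_t\|^2)^{1/2}$ and $B=B_0\log(2+B_0/z_0)$. With probability at least $1-\delta$, Algorithm~\ref{alg:any} satisfies, for all $\bu$,
\[
R_T(\bu)\le\Psi(Z)+\Phi_1(C\|\bu\|)+C\|\bu\|B\sqrt{\log(2+\|\bu\|B/\epsilon)}.
\]
\item[(b)] Let $\kappa=\log(1/\delta)\ge1$. Suppose that a single algorithm on $\R$ satisfies
\[
\Prob\big[R_T(0)>\Psi(G\kappa+\sigma T^{1/p}\kappa^{1-1/p})\big]\le\delta
\]
in every $(G,\sigma,p)$-environment, for all $T$, $G$ and $\sigma$. Then for each $I$ there are a horizon $T$ and linear losses with exact gradients, with $\sum_t\mu_t^2$ as small as desired, on which
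\[
R_T(u)\ge\frac u{48}\sum_{i\le I}z_i-2^{I+1}\epsilon\qquad\text{for all }u\ge0.
\]
This holds with the same probability as in Theorem~\ref{thm:lower}.
\end{enumerate}
\end{Theorem}
The last term in (a) tends to zero on the instances in (b), so it cannot account for $\Phi_1$. With $\sigma=0$ and a quadratic budget, part (a) recovers the bound of \cite{CM} up to logarithmic factors.

\section{Conclusion}
High-probability comparator-adaptive regret is possible without knowing the Lipschitz constant, the noise level or the moment order. Once the regret allowed at the origin is fixed, the best penalty against other comparators is governed by a norm of the scales $z_i$. The norm is $\ell_{p/(p-1)}$ when $p$ and $T$ are known, $\ell_2$ when only $T$ is known, and $\ell_1$ when $T$ is unknown.

\textbf{Limitations:} Both algorithms take $\delta$ as input. Theorem~\ref{thm:main} involves $\log(T/\delta)$ where the lower bound has $\log(1/\delta)$, so a logarithmic gap remains for constant $\delta$. Optimality refers to guarantees expressed through the single scale $Z$, in the range of Theorem~\ref{thm:lower}. We have not optimized constants, and our $C_q$ is exponential in $q$.

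\appendix

\section{Deterministic Properties of the Levels}\label{app:det}
We begin with some relations among the parameters of Algorithm~\ref{alg:main}. We have $z_i\le\zeta_i<2z_i$, and \eqref{eq:budget} gives $\zeta_{i+1}\in\{\zeta_i,2\zeta_i\}$. Hence $D_i:=2^i\epsilon/\zeta_i$ is nondecreasing. Since $\rho_0=1$ and $\rho_{i+1}=1+\rho_i(\zeta_i/\zeta_{i+1})^q$,
\begin{equation}\label{eq:params}
1\le\rho_i\le i+1,\qquad 4s_{i+1}\le Ms_i,\qquad\tau_i=\rho_i^{-1/\bar p}\zeta_i/k\le\zeta_i/k.
\end{equation}

Consider a round at level $i$, and put $y_t=\ip{\hat\bg_t}{\bv_t}+\lambda_i$. The wealth $W$ is multiplied by $1-y_t/H_i$, and $|y_t|\le H_i/M$. Before each bet, $W<Ms_i$. Let $W_i$ be the wealth after the last round played at level $i$, before any reset. Then
\begin{equation}\label{eq:wealth}
0<W_i\le2Ms_i,\qquad\sum_{t:i_t=i}x_ty_t=s_i-W_i,\qquad
\|\bw_t\|\le x_t\le r_i:=\frac{s_i}{k\tau_i}=\frac{2^i\epsilon}{36A_i}\le\frac{D_i}{36}.
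\end{equation}
Checking the cases $\|\bg_t\|\le\tau_i$ and $\|\bg_t\|>\tau_i$ also gives
\begin{equation}\label{eq:e}
e_t=\|\hat\bg_t\|^2/\tau_i+\big(\min(\|\bg_t\|,\zeta_i/k)-\tau_i\big)_+\le\zeta_i/k.
\end{equation}

\begin{Lemma}[Counting]\label{lem:count}
Let $m_t,\theta_t\ge0$. Suppose that for each $t$, at most $3k$ of $m_1,\dots,m_{t-1}$ exceed $\theta_t$. Then $\sum_t(\min(m_t,c)-\theta_t)_+\le4kc$ for all $c\ge0$.
\end{Lemma}
\begin{proof}
The sum equals $\int_0^c\#\{t:\theta_t\le x<m_t\}\,dx$. Fix $x$, and let $t$ be the last index counted. Every earlier counted index $s$ has $m_s>x\ge\theta_t$. So at most $3k+1\le4k$ indices are counted.
\end{proof}

Write $\bg_t^j=\clip_{\zeta_j/k}(\bg_t)$. For $i_t\le j$, put $f_t^j=(\min(\|\bg_t\|,\zeta_j/k)-\zeta_{i_t}/k)_+$. By \eqref{eq:params} and \eqref{eq:e},
\begin{equation}\label{eq:compare}
\|\bg_t^j-\hat\bg_t\|\le e_t+f_t^j.
\end{equation}

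\begin{Lemma}[Cost of Clipping]\label{lem:cost}
For every $j$, we have $\sum_{t:i_t\le j}e_t\le6A_j$ and $\sum_{t:i_t\le j}f_t^j\le4\zeta_j$.
\end{Lemma}
\begin{proof}
Split the rounds with $i_t\le j$ into runs on which $\zeta_{i_t}$ has a constant value $\zeta$. In each run, $U$ starts at $0$ and is at most $\zeta$ just before the last round. By \eqref{eq:e}, the sum of $e_t-2\lambda_{i_t}$ over the run is at most $2\zeta$. The distinct values of $\zeta$ sum to at most $2\zeta_j$. Hence $\sum e_t\le4\zeta_j+2T\lambda_j\le6A_j$.

The second claim is Lemma~\ref{lem:count} with $\theta_t=\zeta_{i_t}/k$ and $c=\zeta_j/k$. The count test enforces its hypothesis.
\end{proof}

\begin{Lemma}[Observed Drift]\label{lem:drift}
If $I=i_T$ is finite, then $\|\sum_t\hat\bg_t\|\le C_qA_I$.
\end{Lemma}
\begin{proof}
Fix a visited level $i$, and let sums range over its rounds. As in the analysis of Prod \cite{CMS}, we use $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$. Together with $W_i\le2Ms_i$, this gives
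\[
-\sum y_t\le H_i\log(2M)+\sum y_t^2/H_i.
\]
By Cauchy--Schwarz, $y_t^2\le(\|\hat\bg_t\|^2/\tau_i+\lambda_i)(\tau_i+\lambda_i)\le(e_t+\lambda_i)H_i$. Therefore
\[
-\sum\ip{\hat\bg_t}{\bv_t}\le H_i\log(2M)+\sum(e_t+2\lambda_i).
\]

We now add over the visited levels. With $A_{-1}=0$, convexity gives
\[
k\tau_i=(A_i^q-A_{i-1}^q)/A_i^{q-1}\le q(A_i-A_{i-1}).
\]
At most $T$ levels are visited, so their $H_i$ sum to at most $M(q+1)A_I$. By Lemma~\ref{lem:cost}, $\sum_t(e_t+2\lambda_{i_t})\le8A_I$ and $\sum_t\|\hat\bg_t\|^2\le\sum_t\tau_{i_t}e_t\le6A_I^2$. The claim follows from \eqref{eq:dir}.
\end{proof}

\section{Regret with Unknown Noise}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\star$ be the first level with $\zeta_\star\ge Z$. It is deterministic, and it exists because $\Psi(Z)<\infty$. We have
\begin{equation}\label{eq:star}
2^\star\epsilon\le2\Psi(Z).
\end{equation}
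This is immediate if $\star=0$. Otherwise it follows from $Z>z_{\star-1}$.

If $Z_t>\zeta_{i_t}$, then \eqref{eq:budget} and \eqref{eq:wealth} give $\Psi(Z_t)\ge D_{i_t}Z_t>Z_t\|\bw_t\|$. In that case \eqref{eq:hyp} forces $Z_t\le Z$. Consequently, for every $j\ge\star$ and every round with $i_t\le j$, we have $Z_t\le\zeta_j$, and so
\begin{equation}\label{eq:tol}
\E_t\,\omega(k\|\bg_t\|/\zeta_j)\le k/T.
\end{equation}
Note that $\min(x,x^2)\le\omega(x)$, and that $\omega(cx)\le c^{\bar p}\omega(x)$ for $c\ge1$. When $i_t=j\ge\star$, it follows from \eqref{eq:params} that
\begin{equation}\label{eq:fee}
\E_t\Big[\frac{\|\hat\bg_t\|^2}{\tau_j}+(\|\bg_t\|-\tau_j)_+\Big]\le\tau_j\,\E_t\,\omega(\|\bg_t\|/\tau_j)\le\frac{\tau_j\rho_jk}{T}=\lambda_j.
\end{equation}

\textbf{Step 1: the good event.} For each $j\in\{\star,\dots,\star+T\}$, consider the following statements.
\begin{enumerate}
\item[(a)] At most $3k$ rounds have both $i_t\le j$ and $\|\bg_t\|>\zeta_j/k$.
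\item[(b)] The counter $U$ never exceeds $\zeta_j$ in a round with $\zeta_{i_t}=\zeta_j$.
\item[(c)] If level $j$ is visited, then $\sum_{t:i_t=j}\ip{\bmu_t}{\bw_t}\le2s_j-W_j$.
\item[(d)] $\|\sum_{t:i_t\le j}(\bmu_t-\bg_t^j)\|\le4\zeta_j$.
\end{enumerate}
The level $i_t$ is determined before $\bg_t$ is drawn. So Lemma~\ref{lem:scalar} shows that each of (a)--(c) fails with probability at most $e^{-k}$, as follows.

For (a), let $X_t$ be the indicator of the stated event. Its conditional mean is at most $k/T$ by \eqref{eq:tol}.

For (b), let $X_t=\one[\zeta_{i_t}=\zeta_j]\,ke_t/\zeta_j\in[0,1]$. These rounds have $i_t\ge\star$, so $\E_te_t\le\lambda_{i_t}$ by \eqref{eq:e} and \eqref{eq:fee}.

For (c), let $X_t=-\one[i_t=j]\ip{\hat\bg_t}{\bw_t}/(r_j\tau_j)\in[-1,1]$. We have $\|\E_t\hat\bg_t-\bmu_t\|\le\E_t(\|\bg_t\|-\tau_j)_+$ and $\|\bw_t\|\le x_t\le r_j$ at level $j$. Thus \eqref{eq:fee} gives
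\[
r_j\tau_j\,\E_t[X_t+X_t^2]\le\one[i_t=j]\big(\lambda_jx_t-\ip{\bmu_t}{\bw_t}\big).
\]
The lemma and \eqref{eq:wealth} yield $\sum_{t:i_t=j}\ip{\bmu_t}{\bw_t}\le\sum_{t:i_t=j}x_ty_t+kr_j\tau_j=2s_j-W_j$.

For (d), both $(x-1)_+$ and $\min(x,1)^2$ are at most $\omega(x)$. By \eqref{eq:tol}, the sequence $\one[i_t\le j](\bmu_t-\bg_t^j)$ satisfies the hypotheses of Lemma~\ref{lem:vector} with $z=\zeta_j$. So (d) fails with probability at most $2e^{-k}$.

For $j=\star$, we also apply Lemma~\ref{lem:vector} to the inner products of this sequence with $\one[i_t<\star]\,36\bw_t/D_\star$, which has norm at most one. Except with probability $2e^{-k}$,
\begin{equation}\label{eq:early}
\sum_{t:i_t<\star}\ip{\bmu_t-\bg_t^\star}{\bw_t}\le\frac{4\zeta_\star D_\star}{36}=\frac{4\cdot2^\star\epsilon}{36}.
\end{equation}
The total failure probability is at most $(5T+7)e^{-k}\le\delta$. From now on, assume that all these statements hold.

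\textbf{Step 2: the path of levels.} If $i_t<\star$, then by (a) level $\star$ meets all three requirements of the algorithm, so $i_{t+1}\le\star$. If $\star\le i_t\le\star+T$, then by (a) and (b) the level changes only through a win, and then rises by exactly one. By induction, the algorithm never halts, never skips a level $j\ge\star$, and has $I:=i_T\le\star+T$. Put $J=\max(I,\star)$.

\textbf{Step 3: the drift.} Combining (d) for $j=J$ with \eqref{eq:compare} and Lemmas~\ref{lem:cost} and~\ref{lem:drift} gives
\[
\textsc{Drift}\le4\zeta_J+6A_J+4\zeta_J+\Big\|\sum_t\hat\bg_t\Big\|\le C_qA_J.
\]

\textbf{Step 4: the loss.} For rounds below level $\star$, write $\bmu_t=(\bmu_t-\bg_t^\star)+(\bg_t^\star-\hat\bg_t)+\hat\bg_t$. The first part is bounded by \eqref{eq:early}. By \eqref{eq:wealth}, \eqref{eq:compare} and Lemma~\ref{lem:cost}, the second contributes at most
\[
\sum_{t:i_t<\star}(e_t+f_t^\star)\|\bw_t\|\le\sum_{i<\star}6A_ir_i+\frac{4\zeta_\star D_\star}{36}\le\frac{10\cdot2^\star\epsilon}{36}.
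\]
By \eqref{eq:wealth}, the third contributes at most $\sum_{i<\star}s_i\le2^\star\epsilon/36$.

Every level $j$ with $\star\le j<I$ ends in a win, so $W_j\ge4s_{j+1}$ by \eqref{eq:params}. Summing (c) gives
\begin{equation}\label{eq:tele}
\sum_{t:i_t\ge\star}\ip{\bmu_t}{\bw_t}\le2\sum_{j=\star}^Is_j-4\sum_{j=\star+1}^Is_j\le3s_\star-s_J.
\end{equation}
This also holds when $I<\star$, since the sums are then empty and $J=\star$. Adding the contributions and using \eqref{eq:star},
\[
\textsc{Loss}\le\frac{18\cdot2^\star\epsilon}{36}-s_J\le\Psi(Z)-s_J.
\]

\textbf{Step 5: comparison with $\Phi_q$.} By \eqref{eq:split}, $R_T(\bu)\le\Psi(Z)+C_q\|\bu\|A_J-s_J$. It remains to remove the factor $1/\rho_J$ in $s_J$.

Let $n=\lfloor\rho_J/2\rfloor$ and $j=J-n$. By \eqref{eq:params}, $j\ge0$. We have $A_j^q\ge A_J^q-n\zeta_J^q\ge A_J^q/2$, and so $A_J\le2A_j\le4\|(z_0,\dots,z_j)\|_q$. Also $\rho_J<2(n+1)\le2^{n+1}$, and so $s_J\ge2^j\epsilon/72$. Hence
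\[
C_q\|\bu\|A_J-s_J\le\frac1{72}\Big(288C_q\|\bu\|\,\|(z_0,\dots,z_j)\|_q-2^j\epsilon\Big)\le\Phi_q(288C_q\|\bu\|).\qedhere
\]
\end{proof}

\begin{proof}[Verification of the table]
For $y>0$ and $0\le a\le2$, the quantity $y(i+1)^a-2^i$ is positive only if $i+1\le C\log(2+y)$. Thus
\begin{equation}\label{eq:sup}
\sup_{i\ge0}\big(y(i+1)^a-2^i\big)\le Cy\log^a(2+y).
\end{equation}
In the first row $z_i=z_0$, and in the second $z_i=z_0(1+i\log2)^{1/b}$. Both bounds follow from \eqref{eq:sup}.

In the third row $z_i=z_02^{i/b}$. So $\Phi_q(r)\le\sup_{z>0}(C_brz-\epsilon(z/z_0)^b)$, which gives the stated bound.

In the last row $\Psi(\sqrt2z)\le2\Psi(z)$ for $z\ge z_0$. So $z_{i+1}\ge\sqrt2z_i$ and $\sum_{j\le i}z_j\le4z_i$. Hence $\Phi_q(r)\le\sup_{z>0}z(4r-\log(ez/z_0))=z_0e^{4r-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
(a) Since $\omega(x)\le x^p$, we have $Z_t\le S(1+\|\bw_t\|)^m$. Suppose that $Z_t>1$ and the second alternative in \eqref{eq:hyp} fails. Then $\|\bw_t\|<\log(eZ_t)$, and so $Z_t\le S(2+\log Z_t)^m$. Therefore \eqref{eq:hyp} holds with $Z=C_m(1+S)\log^m(2+S)$.

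(b) If $Z_t>z_0$, then $\|\bw_t\|\ge Z_t/L\ge\epsilon/z_0$, and so $\Psi(Z_t)\le Z_t\|\bw_t\|$. Thus \eqref{eq:hyp} holds with $Z=z_0$. Moreover $z_i\le\max(z_0,\sqrt{L2^i\epsilon})$, so
\[
\|(z_0,\dots,z_i)\|_2\le z_0\sqrt{i+1}+\sqrt{2L2^i\epsilon}.
\]
Now use \eqref{eq:sup} and $r\sqrt{2L2^i\epsilon}-2^i\epsilon/2\le Lr^2$.
\end{proof}

\textbf{Constraints.} Theorem~\ref{thm:main} extends to any closed convex domain containing $0$, by the reduction of \cite{CO,Cut}. Play the projection $\bw_t$ of $x_t\bv_t$, which still has $\|\bw_t\|\le x_t$. Let $\boldsymbol\nu_t$ be the unit vector along $x_t\bv_t-\bw_t$, or zero if the two points coincide. Put $\bn_t=(-\ip{\hat\bg_t}{\boldsymbol\nu_t})_+\boldsymbol\nu_t$, and use $\hat\bg_t+\bn_t$ in the wealth and direction updates. Then, for feasible $\bu$,
\[
\|\hat\bg_t+\bn_t\|\le\|\hat\bg_t\|,\qquad\ip{\hat\bg_t+\bn_t}{\bw_t}\le\ip{\hat\bg_t+\bn_t}{x_t\bv_t},\qquad\ip{\bn_t}{\bw_t-\bu}\ge0.
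\]
The proof applies with $\bmu_t+\bn_t$ in \eqref{eq:split}, because $\bn_t$ cancels from every estimation error.

\section{Proofs of the Lower Bounds}\label{app:lower}
Let $q=p/(p-1)$. Take slopes $a_0,\dots,a_I>0$ and consecutive blocks of $n_0,\dots,n_I$ rounds, where each $n_i$ is either $0$ or at least $\kappa$. The \emph{clean} environment has loss $-a_iw$ in block $i$, zero loss after the last block, and exact gradients.

For $n_i>0$, the environment $\mathcal E_i$ agrees with the clean one before block $i$ and has zero loss after it. In block $i$ its loss is $2a_iw$, and its feedback is
\[
g_t=-a_i+3a_i\chi_t/\pi_i,\qquad\pi_i=\kappa/(4n_i)\le1/4,
\]
where the $\chi_t$ are independent Bernoulli$(\pi_i)$ variables. This feedback is unbiased. Since $\E|\chi_t-\pi_i|^p\le2\pi_i$, its noise level is at most
\begin{equation}\label{eq:sigma}
\sigma_i=6a_i(4n_i/\kappa)^{1/q}.
\end{equation}

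\begin{Lemma}[One Doubling per Block]\label{lem:block}
Suppose that in each $\mathcal E_i$, the regret against $0$ at the end of block $i$ exceeds $2^i\epsilon$ with probability at most $\delta$. Then in the clean environment,
\[
R_T(u)\ge u\sum_ia_in_i-2^{I+1}\epsilon\qquad\text{for all }u\text{ and all }T\ge\sum_in_i.
\]
This holds with probability at least $1-(I+1)\sqrt\delta$, and surely for a deterministic algorithm.
\end{Lemma}
\begin{proof}
Let $\Gamma_i$ be the negative of the learner's total loss before block $i$ in the clean environment, so that $\Gamma_0=0$. Let $F_i$ be the event that $\Gamma_i\le2^i\epsilon$ and $\Gamma_{i+1}>2^{i+1}\epsilon$. It is empty if $n_i=0$.

Otherwise, run the algorithm in $\mathcal E_i$ with the same internal randomness. Independently of that randomness, all the $\chi_t$ vanish with probability $(1-\pi_i)^{n_i}\ge e^{-2\pi_in_i}=\sqrt\delta$. In that case the two runs have the same iterates through block $i$. If $F_i$ also occurs, the regret against $0$ in $\mathcal E_i$ is
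\[
-\Gamma_i+2(\Gamma_{i+1}-\Gamma_i)>2^i\epsilon.
\]
Hence $\Prob[F_i]\sqrt\delta\le\delta$, that is, $\Prob[F_i]\le\sqrt\delta$. For a deterministic algorithm this forces $\Prob[F_i]=0$.

If no $F_i$ occurs, induction gives $\Gamma_{I+1}\le2^{I+1}\epsilon$. Finally, $R_T(u)=u\sum_ia_in_i-\Gamma_{I+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $a_i=a=A/(16T)$, so that $G=2a$. Let $n_i=\lfloor T(z_i/A)^q\rfloor$ if this is at least $\kappa$, and $n_i=0$ otherwise. Then
\[
T\ge\sum_in_i\ge T-(I+1)(\kappa+1)\ge T/2.
\]
For $n_i>0$, equation \eqref{eq:sigma} and $q\ge2$ give
\[
(G+\sigma_i)T^{1/p}\kappa^{1/q}\le8a(4n_i)^{1/q}T^{1/p}\le16aTz_i/A=z_i.
\]
Since $\Psi(z_i)\le2^i\epsilon$, Lemma~\ref{lem:block} applies, with $\sum_ia_in_i\ge A/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(b)]
Take an integer $N\ge\kappa$, and set $n_i=2^iN$ and $a_i=z_i/(48n_i)$. By \eqref{eq:budget}, $z_i\le2^iz_0$. So all losses are $G$-Lipschitz with $G=z_0/(24N)$.

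Block $i$ ends at a time $T_i<2n_i$. By \eqref{eq:sigma},
\[
G\kappa+\sigma_iT_i^{1/p}\kappa^{1/q}\le z_0/24+24a_in_i\le z_i.
\]
The assumed guarantee at the horizons $T_i$ therefore gives the hypothesis of Lemma~\ref{lem:block}. Here $\sum_ia_in_i=\sum_iz_i/48$, while $\sum_ia_i^2n_i\to0$ as $N\to\infty$.
\end{proof}

\section{Regret without a Horizon}\label{app:any}
\begin{proof}[Proof of Theorem~\ref{thm:any}(a)]
We may assume that $Z>0$ and $\Psi(Z)<\infty$. Put $\tau=Z/k$, $\bar\bg_t=\clip_\tau(\bg_t)$ and $\bxi_t=\bg_t-\bmu_t$. Let $\star$ be the first level with $z_\star\ge Z$, so that \eqref{eq:star} holds again.

\textbf{Step 1: one level.} Since $\theta_t\le z_{i_t}$, we have $|c_t|\le1/64$. The inequality $e^{a-a^2}\le1+a$, valid for $|a|\le1/2$, shows that a round increases $W$ by at most $-\ip{\hat\bg_t}{\bw_t}$. At level $i$ the wealth starts at $s_i$ and is below $8s_i$ before each bet. Moreover $x_t\le W/(2H_i)$. The final wealth $W_i$ and the iterates at this level therefore satisfy
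\begin{equation}\label{eq:wealth2}
0<W_i\le9s_i,\qquad\sum_{t:i_t=i}\ip{\hat\bg_t}{\bw_t}\le s_i-W_i,\qquad\|\bw_t\|\le r_i:=\frac{s_i}{16z_i}.
\end{equation}
By \eqref{eq:budget}, $r_i$ is nondecreasing.

Let $S$ and $Q$ have their final values at this level, and put $\eta=1/(2\sqrt{1+Q})$. If $S\ge0$, restricting the integral to $[\eta/2,\eta]$ gives $9\ge\eta\exp(\eta S/2-1/4)$. So in all cases $S\le C(1+\sqrt Q\log(2+Q))$. With $V_i=\sum_{t:i_t=i}\|\hat\bg_t\|^2$, this gives
\begin{equation}\label{eq:level}
-\sum_{t:i_t=i}\ip{\hat\bg_t}{\bv_t}\le C\big(z_i+\sqrt{V_i}\log(2+V_i/z_0^2)\big).
\end{equation}

\textbf{Step 2: the good event.} Let $X_t=\min(2\|\bxi_t\|/\tau,1)^2$. Then $\E_tX_t\le(2\sigma/\tau)^p\le k/(4T)$. Since $\|\bmu_t\|\le\tau/2$, the event $\|\bg_t\|>\tau$ implies $X_t=1$. For the same reason,
\begin{gather*}
\|\bar\bg_t-\bmu_t\|^2\le\min(\|\bxi_t\|,2\tau)^2\le4\tau^2X_t,\\
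\|\E_t\bar\bg_t-\bmu_t\|\le\E_t(\|\bxi_t\|-\tau/2)_+\le\tfrac\tau2(2\sigma/\tau)^p\le Z/T.
\end{gather*}
Thus Lemma~\ref{lem:vector} applies with $z=Z$, both to $\bmu_t-\bar\bg_t$ and to $\ip{\bmu_t-\bar\bg_t}{\bw_t}/r_{i_t}$. (We set the latter to zero after a halt.) Lemma~\ref{lem:scalar} gives $\sum_tX_t\le3k$. All three conclusions hold together with probability at least $1-5e^{-k}\ge1-\delta$.

On this event $\theta_t\le\tau\le z_\star$ for all $t\le T+1$. So the algorithm does not halt, does not jump over level $\star$, and from that level on advances only by wins, one level at a time. Lemma~\ref{lem:count} gives $\sum_t\|\bar\bg_t-\hat\bg_t\|\le4Z$. Writing $P_n=\sum_{t\le n}\ip{\bmu_t-\hat\bg_t}{\bw_t}/r_{i_t}$, we conclude that
\[
\max_{n\le T}|P_n|\le8Z,\qquad\Big\|\sum_t(\bmu_t-\hat\bg_t)\Big\|\le8Z,\qquad\sum_iV_i\le\sum_t\|\bar\bg_t\|^2\le2\sum_t\|\bmu_t\|^2+24Z^2.
\]

\textbf{Step 3: loss and drift.} Put $J=\max(i_T,\star)$. At a level $j\ge\star$, the error $\sum_{t:i_t=j}\ip{\bmu_t-\hat\bg_t}{\bw_t}$ is at most $16Zr_j\le s_j$. By \eqref{eq:wealth2}, that level contributes at most $2s_j-W_j$ to \textsc{Loss}. A win means $W_j\ge8s_j=4s_{j+1}$, so \eqref{eq:tele} holds.

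Below level $\star$, summation by parts with the nondecreasing weights $r_{i_t}$ bounds the total error by $16Zr_\star\le s_\star$. The observed loss there is at most $\sum_{i<\star}s_i\le s_\star$. Hence
\[
\textsc{Loss}\le5s_\star-s_J\le\Psi(Z)-s_J.
\]
Next, sum \eqref{eq:level} over the levels, and use Cauchy--Schwarz, \eqref{eq:dir} and Step~2. This gives
\[
\textsc{Drift}\le C\sum_{j\le J}z_j+CB\sqrt{J+1}.
\]
By \eqref{eq:split},
\[
R_T(\bu)\le\Psi(Z)+\Big(C\|\bu\|\sum_{j\le J}z_j-\frac{2^J\epsilon}{20}\Big)+\Big(C\|\bu\|B\sqrt{J+1}-\frac{2^J\epsilon}{20}\Big).
\]
The first bracket is at most $\Phi_1(20C\|\bu\|)$, and \eqref{eq:sup} bounds the second.
\end{proof}

\section{Technical Concentration Bounds}\label{app:conc}
The two bounds below are standard. All sequences are adapted.

\begin{Lemma}\label{lem:scalar}
Suppose $|X_t|\le1$. With probability at least $1-e^{-k}$, for all $n$,
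\[
\sum_{t\le n}X_t\le\sum_{t\le n}\E_t[X_t+X_t^2]+k.
\]
If $X_t\in[0,1]$, the right side is at most $2\sum_{t\le n}\E_tX_t+k$.
\end{Lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{t\le n}(X_t-\E_t[X_t+X_t^2])\big)$ is a nonnegative supermartingale that starts at $1$. Apply Ville's maximal inequality.
\end{proof}

\begin{Lemma}\label{lem:vector}
Let $Y_t$ take values in a separable Hilbert space. Suppose that, for a constant $z>0$,
\[
\|\E_tY_t\|\le\frac zT,\qquad\|Y_t-\E_tY_t\|\le\frac{2z}k,\qquad\E_t\|Y_t-\E_tY_t\|^2\le\frac{z^2}{kT}.
\]
Then $\max_{n\le T}\|\sum_{t\le n}Y_t\|\le4z$ with probability at least $1-2e^{-k}$.
\end{Lemma}
\begin{proof}
We use the Bernstein form of Pinelis's inequality \cite[Theorem 3.4]{Pin}. It concerns a Hilbert-valued martingale that starts at zero, has increments of norm at most $a$, and has total conditional variance at most $v$. Its norm reaches $r$ at some time with probability at most $2\exp(-r^2/(2v+2ar/3))$.

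Taking $a=2z/k$, $v=z^2/k$ and $r=3z$ gives probability at most $2e^{-3k/2}$. The conditional means add at most $z$ to any partial sum.
\end{proof}

\end{document}
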